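\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{question}[thm]{Question}
\newtheorem{rem}[thm]{Remark}
\newtheorem{conj}[thm]{Conjecture}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\pmOne}{\{-1,+1\}}
\newcommand{\cU}{\mathcal{U}}

\title[Slow starting points for least-index local search]{Slow starting points for least-index local search on random binary quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we study the local search for binary quadratic programs that always flips the improving variable of least index. Lindberg and Rodriguez conjectured, from experiments with Gaussian objectives, that it stops within $2n$ flips. We show that for every $\varepsilon>0$, a Gaussian objective has with high probability a starting point from which the search makes at least $n^{3/2-\varepsilon}$ flips. The starting point depends on the objective, but it can be obtained from any point fixed in advance by changing $o(n)$ coordinates. We first build a counter whose weights grow barely faster than its running time. We then show that the counter still runs when its variables are replaced by noisy blocks of variables. We conclude by finding such blocks inside a Gaussian matrix.
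\end{abstract}

\maketitle

\section{Introduction}

A binary quadratic program is a problem of the form
\begin{align}
\min_{x\in\pmOne^n} \ f(x)=x^TCx+2c^Tx, \tag{BQP}\label{BQP}
\end{align}
where $C=(c_{ij})$ is a symmetric matrix and $c\in\RR^n$. Put $J_{ij}=-c_{ij}$ for $i\neq j$, put $J_{ii}=0$, and define the \emph{field} of variable $i$ by
\[
h_i(x)=-c_i+\sum_{j}J_{ij}x_j .
\]
Changing the sign of $x_i$ changes $f$ by $4x_ih_i(x)$. We call $i$ \emph{unstable} if $x_ih_i(x)<0$ and \emph{stable} otherwise.

Lindberg and Rodriguez \cite{LR} describe the SDP exact region of \eqref{BQP} as a union of $2^n$ spectrahedra, one for each $x\in\pmOne^n$. The spectrahedron of $x$ lies in the polyhedral cone $P_x$ of objectives with $x_ih_i(x)>0$ for all $i$. To find a cone that contains a given objective they propose the following method \cite[Algorithm 1]{LR}, which we call the \emph{least-index search}:
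\begin{quote}
Start from any $x\in\pmOne^n$. While there is an unstable variable, flip the unstable variable of least index.
\end{quote}
Let $T(x)$ be the number of flips made from the starting point $x$. In their experiments on Gaussian objectives the search was much faster than the Shor relaxation and never needed $2n$ flips. They conjectured that $T(x)\le 2n$ \cite[Conjecture 4.8]{LR}.

Such a bound cannot hold for every objective. There are weighted Max-Cut instances with starting points from which every pivot rule needs exponentially many flips \cite{SY,MT,MS}. These instances have exponentially large weights in nearly exact balance, so they say little about the objectives on which the conjecture was based. This leaves the following question.

\begin{question}\label{ques}
For a typical Gaussian objective, does the least-index search stop after $n^{1+o(1)}$ flips from every starting point?
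\end{question}

Polynomial upper bounds come from smoothed analysis. For Max-Cut on the complete graph with independent bounded weights of bounded density, Angel, Bubeck, Peres and Wei \cite{ABPW} proved that with high probability every improving sequence has length at most $n^{15+o(1)}$. They also conjectured a quasi-linear bound. The exponent was lowered to $7.83$ in \cite{BCC}. With Gaussian coefficients, \eqref{BQP} is the Sherrington--Kirkpatrick model. Running times of several pivot rules on this model were studied numerically in \cite{Parisi}, and the cyclic rule was analyzed for a bounded number of sweeps in \cite{DGPZ}. We know of no earlier superlinear lower bound for the least-index rule with independent, identically distributed coefficients.

Our main result answers Question~\ref{ques} in the negative.

\begin{thm}\label{thm:main}
Fix $\frac12<\alpha<1$ and $\varepsilon>0$. Let the entries of $C$ above the diagonal be independent standard Gaussians. Let $x^0\in\pmOne^n$ and $c\in\RR^n$ be independent of $C$, with $\|c\|_\infty\le\sqrt n$. With probability tending to one, there is a point $x\in\pmOne^n$ that differs from $x^0$ in at most $n^\alpha$ coordinates and satisfies
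\[
T(x)\ \ge\ n^{3\alpha-3/2-\varepsilon}.
\]
\end{thm}

The bound is superlinear once $\alpha>5/6$ and $\varepsilon$ is small. Taking $\alpha$ close to $1$ gives the following.

\begin{cor}\label{cor:main}
Let $C$ be as above, and let $c$ be zero or an independent standard Gaussian vector. For every $\varepsilon>0$ we have $\max_x T(x)\ge n^{3/2-\varepsilon}$ with probability tending to one.
\end{cor}

Thus the bound $2n$, read as a statement about all starting points, fails by a polynomial factor for almost every objective. Dividing $C$ by $3\sqrt{\log n}$ gives weights that lie in $[-1,1]$ with high probability and have density $O(\sqrt{\log n})$. So the quasi-linear bound proposed in \cite{ABPW} also fails for this one pivot rule. In Theorem~\ref{thm:main} we have no control over the coefficients, the order of the variables or the pivots. We do choose the starting point after seeing $C$, and we prove nothing about $T(x^0)$ itself.

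The proof shows that a random objective contains a working copy of a worst-case instance. In Section~\ref{sec:2} we lengthen a gadget of Michel and Scott \cite{MS} to get a counter whose running time is nearly as large as its weights. In Section~\ref{sec:3} we replace each variable of weight $W$ by a block of variables and show that the least-index search still operates the counter in the presence of noise. In Section~\ref{sec:4} we find such blocks in a Gaussian matrix, with sizes proportional to $W^{2/3}$. This scaling is the source of the exponent $3/2$.

\section{A counter with small weights}\label{sec:2}

Fix an odd integer $L\ge3$ and a depth $d\ge1$, and put $w=2L+1$. In this section and the next, implied constants depend only on $L$.

The counter has \emph{nodes} arranged in levels $0,\dots,d$. Level $0$ has the single node $a_{0,1}$. Level $\ell\ge1$ has the nodes
\[
a_{\ell,1}<b_{\ell,1}<a_{\ell,2}<b_{\ell,2}<\dots<a_{\ell,L}<b_{\ell,L}.
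\]
We extend this order by letting \emph{higher levels come first}. Write $\ell(v)$ for the level of $v$ and $z_\ell$ for the last node of level $\ell$. The nodes $b_{\ell,r}$ are called \emph{gates}, and for a gate $v$ we put $z(v)=z_{\ell(v)-1}$.

For a vector $m$ with one entry in $[-1,1]$ for each node, define
\begin{align*}
\cU(m)={}&w^{d+2}m(a_{d,1})-w^{d+1}m(z_d)\\
&+\sum_{\ell=1}^d\sum_{r=1}^L w^\ell\Big[\,w(w-2r)\,m(b_{\ell,r})\big(m(a_{\ell,r})+\mathbf 1_{r<L}\,m(a_{\ell,r+1})\big)+\tfrac14m(b_{\ell,r})^2\\
&\hspace{2.7cm}+(-1)^{r+1}\big(w\,m(a_{\ell,r})m(a_{\ell-1,1})+m(b_{\ell,r})m(z_{\ell-1})\big)\Big].
\end{align*}
Each level is a path with decreasing weights. Flipping $a_{\ell,r}$ sets the level below in motion, and the gate $b_{\ell,r}$ waits until that level has finished. For $L=3$ this is essentially the gadget of \cite{MS}. The terms $\frac14m(b_{\ell,r})^2$ are constant on sign vectors and will matter only for blocks.

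To treat the ends of the paths uniformly, we introduce the \emph{virtual} values
\[
m(b_{\ell,0})=\sum_{r}(-1)^{r+1}m(a_{\ell+1,r}),\qquad m(a_{\ell,L+1})=\sum_r(-1)^{r+1}m(b_{\ell+1,r})
\]
for $\ell<d$, together with $m(b_{d,0})=1$ and $m(a_{d,L+1})=-1$. Let $v^\leftarrow$ and $v^\rightarrow$ denote the neighbors, possibly virtual, before and after $v$ on its path. The normalized derivatives $\Phi_v=w^{-\ell(v)}\,\partial\cU/\partial m(v)$ are
\begin{align}
\Phi_v&=w\big[(w-2r+2)m(v^\leftarrow)+(w-2r)m(v^\rightarrow)\pm m(a_{\ell-1,1})\big], &&v=a_{\ell,r},\ \ell\ge1,\label{eq:a}\\
\Phi_v&=w^2m(v^\leftarrow)+w\textstyle\sum_r(-1)^{r+1}m(b_{1,r}), &&v=a_{0,1},\label{eq:a0}\\
\Phi_v&=w(w-2r)\big[m(v^\leftarrow)+m(v^\rightarrow)\big]+\zeta_v(m)+\tfrac12m(v), &&v=b_{\ell,r},\label{eq:b}
\end{align}
where $\zeta_v(m)=(-1)^{r+1}m(z(v))$. Each $\Phi_v$ is $O(1)$ and is $O(1)$-Lipschitz in the maximum norm. If $m(v^\leftarrow)=\pm1$ in \eqref{eq:a} or \eqref{eq:a0}, then $m(v^\leftarrow)\Phi_v\ge w$, whatever the other entries are.

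The counter follows the \emph{schedule} $S_d$, defined by
\[
S_0=(a_{0,1}),\qquad S_\ell=(a_{\ell,1},S_{\ell-1},b_{\ell,1},\ a_{\ell,2},S_{\ell-1},b_{\ell,2},\ \dots,\ a_{\ell,L},S_{\ell-1},b_{\ell,L}).
\]
We start from the sign vector $y=(-1,\dots,-1)$ and flip the entries of $S_d$ one after another. The schedule has length at least $L^d$, and the weights are $O(w^d)$.

\begin{example}
For $L=3$ and $d=1$ the schedule is
\[
(a_{1,1},z_0,b_{1,1},\ a_{1,2},z_0,b_{1,2},\ a_{1,3},z_0,b_{1,3}).
\]
The node $z_0$ takes the values $+1,-1,+1$ in turn, and each value releases the next gate. \hfill$\diamond$
\end{example}

At a given position in the schedule, call a node $v$ \emph{settled} if it has not been flipped yet, or if some node $v'>v$ has been flipped since the last flip of $v$.

\begin{lem}\label{lem:schedule}
Let $y$ be the sign vector at some position in the schedule, and let $u$ be the node to be flipped next. All virtual values of $y$ are $\pm1$. A node $v$ that is not a gate satisfies $y(v)=y(v^\leftarrow)$ if and only if $v\ne u$. For a gate $v$, the triple $y(v)\cdot\big(y(v^\leftarrow),\,y(v^\rightarrow),\,\zeta_v(y)\big)$ is in one of four states:
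\begin{itemize}
\item \emph{idle}: $(+,+,\pm)$, and $u\notin\{v,v^\rightarrow\}$;
\item \emph{waiting}: $(-,+,+)$, and $u\notin\{v,v^\rightarrow\}$;
\item \emph{firing}: $(-,+,-)$, $u=v$, and the last node flipped was $z(v)$;
\item \emph{fired}: $(+,-,+)$, and $u\notin\{v,z(v)\}$.
\end{itemize}
A firing gate was waiting at the previous position. If $v$ is waiting or firing, then $v$ is settled, and so is $v^\rightarrow$ unless it is virtual.
\end{lem}

\begin{proof}
Since $L$ is odd, each run of $S_\ell$ takes all nodes of level at most $\ell$ from a common sign $-\sigma$ to $\sigma$. Its $r$th run of $S_{\ell-1}$ ends with the sign $\sigma_r=(-1)^{r+1}\sigma$. The flip of $a_{\ell,r}$ changes $y(b_{\ell-1,0})$ from $-\sigma_r$ to $\sigma_r$. The flip of $b_{\ell,r}$ does the same to $y(a_{\ell-1,L+1})$. Hence each node $v$ that is not a gate is flipped directly after $y(v^\leftarrow)$ changes, apart from $a_{d,1}$, which is flipped first.

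The gate $v=b_{\ell,r}$ is idle until $a_{\ell,r}$ flips. Then $y(v)=\zeta_v(y)=-\sigma$ until the following run of $S_{\ell-1}$ ends with the flip of $z(v)$. Next $v$ flips, and the flip after that, if there is one, changes $y(v^\rightarrow)$. This gives the four states in order.

For $r<L$, the flips of $b_{\ell,r}$ and of $a_{\ell,r+1}$ are each directly followed by the flip of a larger node. When $b_{\ell,L}$ is waiting or firing, the current run of $S_\ell$ has already completed a run of $S_{\ell-1}$. This proves the last claim.
\end{proof}

\section{Counters made of blocks}\label{sec:3}

We now replace each node $v$ by a set $B_v$ of $k_v$ variables. If $v<v'$, all indices in $B_v$ are smaller than those in $B_{v'}$. Let $A=\bigcup_vB_v$. For $x\in\RR^A$, let $m(x)$ be the vector of block averages. Fix a scale $E>0$ and put
\[
E_v=Ew^{\ell(v)},\qquad F_i=E_v/k_v\ \text{ for } i\in B_v,\qquad \|p\|_*=\sum_{i\in A}F_i|p_i| .
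\]

\begin{defn}\label{def:block}
A \emph{block counter with noise $\eta$} is a multilinear function
\[
U(x)=E\,\cU(m(x))+\tfrac12x^TNx+\xi^Tx
\]
on $\RR^A$, where all $k_v\ge1/\eta$, the matrix $N$ is symmetric, and
\begin{align}
|\xi_i|+\sum_v\Big|\sum_{j\in B_v}N_{ij}\Big|&\le\eta F_i &&\text{for all } i\in A,\label{eq:Q1}\\
|p^TNq|&\le\eta\big(\|p\|_*+\|q\|_*\big) &&\text{for all } p,q\in\{0,\pm1\}^A.\label{eq:Q2}
\end{align}
\end{defn}

We run the least-index search on the objective $-2U$. Every flip increases $U$, and the field of $i\in B_v$ is
\[
h_i(x)=F_i\,\Phi_v(m(x))+(Nx+\xi)_i .
\]

Conditions \eqref{eq:Q1} and \eqref{eq:Q2} do not make the noise small. While a block of high level is partly flipped, it can completely scramble the fields of the low levels. The counter survives because the search looks at a block only when all earlier blocks are stable. We must therefore show that the search never leaves a block stable and half flipped. The square terms in $\cU$ ensure this: a gate that has started to flip pulls itself the rest of the way.

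\begin{prop}\label{prop:sim}
There is $\eta_0=\eta_0(L)>0$ such that, on any block counter with noise $\eta\le\eta_0$, the least-index search started at $(-1,\dots,-1)$ makes at least $L^d$ flips.
\end{prop}

\begin{proof}
We divide time into \emph{phases}, one for each position in the schedule. In a phase, $y$ and $u$ are as in Lemma~\ref{lem:schedule}, and we call $u$ \emph{active}. Put
\[
\omega_v=\tfrac12\big(1-y(v)m(v)\big),\qquad \gamma_v=y(v)\Phi_v(m),\qquad \Omega=\sum_vE_v\omega_v .
\]
So $\omega_v$ is the fraction of variables in $B_v$ that disagree with $y(v)$. The next phase begins at the first time when $\omega_u\ge5/8$. Then $y(u)$ changes sign, and the new $\omega_u$ is at most $3/8$. The flip \emph{at time $t$} leads from the state at time $t$ to the state at time $t+1$. We consider only times that belong to a phase.

Let $X\in\pmOne^A$ equal $y(v)$ on $B_v$. Then $x=X-2q$ with $q\in\{0,\pm1\}^A$ and $\|q\|_*=\Omega$. Conditions \eqref{eq:Q1} and \eqref{eq:Q2} give
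\begin{align}
|p^T(Nx+\xi)|&\le3\eta(\|p\|_*+\Omega)\quad\text{for } p\in\{0,\pm1\}^A,\label{eq:N1}\\
|U(x)-E\,\cU(m(x))-U_y|&\le6\eta\,\Omega,\label{eq:N2}
\end{align}
where $U_y=\frac12X^TNX+\xi^TX$ is constant during the phase.

Put $\theta=\eta^{1/3}$. We claim that the following hold at every time $t$, for a constant $\kappa=\kappa(L)$.
\begin{enumerate}[label=(\Alph*)]
\item If $v$ is inactive throughout $[t',t]$, then $\omega_v(t)\le\omega_v(t')+\theta^{3/2}$.
\item Suppose that all blocks up to and including $B_v$ are stable. Then
\begin{equation}\label{eq:B}
\sum_{v'\le v,\ v'\ne u}E_{v'}\omega_{v'}\le\kappa\eta E_v .
\end{equation}
If moreover $u\le v$, then $u$ is a gate, $v<z(u)$, and $\omega_u\le\theta$.
\end{enumerate}
These imply the proposition. By (B) for the last node $v=z_0$, the search cannot stop during a phase. By (A), each phase begins with $\omega_u<5/8$ and so contains a flip.

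We use induction on $t$. At each time we prove (A) first, and then (B) by induction on $v$. Call a time \emph{$v$-ready} if all blocks before $B_v$ are stable. Steps 1--3 concern $v$-ready times. They use (A) up to that time, (B) at earlier times, and (B) at that time only for nodes before $v$.

\smallskip\noindent\emph{Step 1: the state at a $v$-ready time.}
By (A), every inactive node has $\omega\le3/8+\theta^{3/2}$. An inactive settled node has $\omega\le2\theta^{3/2}$. Indeed, either it started with $\omega=0$ and has never been active, or it had $\omega\le\kappa\eta$ when a variable of a later block was flipped after it was last active.

By (B), inactive nodes before $v$ have $\omega\le\kappa\eta$. If $u<v$, then $\omega_u\le\theta$ and $v\le z(u)$, so $E_u\le wE_v$. Since $\sum_{v'\ge v}E_{v'}=O(E_v)$, we get
\begin{equation}\label{eq:Omega}
\Omega=O(E_v).
\end{equation}
The constant here does not depend on $\kappa$, provided $\kappa\eta\le1$.

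Suppose that $B_v$ is stable too. Sum the inequalities $x_ih_i\ge0$ over the variables of $B_v$ that disagree with $y(v)$, and separately over those that agree. By \eqref{eq:N1} and \eqref{eq:Omega},
\begin{equation}\label{eq:S}
\omega_v\gamma_v\le O(\eta),\qquad (1-\omega_v)\gamma_v\ge-O(\eta).
\end{equation}

\smallskip\noindent\emph{Step 2: the mean field at a $v$-ready time.}
We show that
\begin{align}
\gamma_v&\ge\tfrac18 &&\text{if } v\ne u,\label{eq:M1}\\
\gamma_v&\le-1 &&\text{if $v=u$ is not a gate},\label{eq:M2}\\
\gamma_v&=2\omega_{z(v)}-\tfrac12-\omega_v+O(\theta^{3/2}) &&\text{if $v=u$ is a gate}.\label{eq:M3}
\end{align}
The value $m(v^\leftarrow)$ depends only on nodes before $v$, so it equals $y(v^\leftarrow)+O(\theta)$. The same holds for $v^\rightarrow$ if it is virtual. If $v$ is not a gate, the claim now follows from \eqref{eq:a}, \eqref{eq:a0} and Lemma~\ref{lem:schedule}. For a gate we use \eqref{eq:b} in each of the four states.
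\begin{itemize}
\item If $v$ is idle, then $v^\rightarrow$ and $v$ contribute nonnegative terms, and $\gamma_v\ge w-1-O(\theta)$.
\item If $v$ has fired, the bracket in \eqref{eq:b} contributes at least $-O(\theta)$. Both $z(v)$ and $v$ are inactive, so $\gamma_v\ge\frac14-O(\theta)$.
\item If $v$ is waiting, then $v^\rightarrow$ is settled or virtual, so the bracket is $O(\theta)$. Also $v$ is settled and $\omega_{z(v)}\le5/8$. Hence $\gamma_v\ge-\frac14+\frac12-O(\theta)$.
\item If $v$ is firing, all other nodes are inactive and the bracket is $O(\theta^{3/2})$. The remaining terms contribute $-(1-2\omega_{z(v)})+\frac12(1-2\omega_v)$.
\end{itemize}

\smallskip\noindent\emph{Step 3: an energy inequality.}
Let $t_1\le t_2$ be $v$-ready times in one phase, with no flip in a block after $B_v$ between them. Let $\Delta$ denote the change from $t_1$ to $t_2$, and put $\Gamma_{v'}=\gamma_{v'}(t_1)+\gamma_{v'}(t_2)$. Since $\cU$ is quadratic,
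\[
E\,\Delta\cU=-\sum_{v'\le v}E_{v'}\Gamma_{v'}\,\Delta\omega_{v'} .
\]
As $\Delta U\ge0$, the left side is at least $-O(\eta E_v)$ by \eqref{eq:N2} and \eqref{eq:Omega}. By \eqref{eq:B}, the inactive nodes before $v$ contribute $O(\eta E_v)$ to the right side.

Suppose that $u<v$. At both times $\omega_u\le\theta$, and \eqref{eq:S} gives $\omega_u|\gamma_u|=O(\eta)$. Also $|\Delta\gamma_u|=O(\theta+|\Delta\omega_v|)$. Evaluating at the time when $\omega_u$ is larger, we find
\[
|\Gamma_u\Delta\omega_u|\le2\omega_u|\gamma_u|+\theta|\Delta\gamma_u|=O(\theta^2+\theta|\Delta\omega_v|).
\]
Since $E_u\le wE_v$ in this case, we conclude in all cases that
\begin{equation}\label{eq:D}
\Gamma_v\,\Delta\omega_v\le O(\eta)+\mathbf 1_{u<v}\cdot O(\theta^2+\theta|\Delta\omega_v|).
\end{equation}
If $v$ is inactive, then $\Gamma_v\ge\frac14$, and so $\Delta\omega_v\le O(\theta^2)$.

\smallskip\noindent\emph{Step 4: proof of} (A).
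Whenever a variable in a block after $B_v$ is flipped at a time in $[t',t)$, we have $\omega_v\le\kappa\eta$. At a cost of $\kappa\eta$ we may therefore move $t'$ forward and assume that there is no such flip.

Consider a phase that begins after $t'$ and has a flip in $B_v$ before time $t$. If its active node $u$ were before $v$, then by (B) it would be a gate with $z(u)\ge v$. The previous phase would have had the active node $z(u)$ and would have ended with a flip in $B_{z(u)}$. This is excluded both when $z(u)=v$ and when $z(u)>v$. So $u>v$, and this phase lasts until time $t$.

Hence the flips in $B_v$ during $[t',t)$ lie in at most two phases. In each of them, apply Step 3 to the times of the first and the last such flip. The last flip itself changes $\omega_v$ by at most $\eta$. The total increase is $O(\theta^2)$, which is less than $\theta^{3/2}$.

\smallskip\noindent\emph{Step 5: proof of} (B).
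Let $p$ be the restriction of $q$ to the inactive blocks up to $B_v$. These blocks are stable, so $p^Th\le0$. By \eqref{eq:M1}, \eqref{eq:N1} and \eqref{eq:Omega},
\[
\tfrac18\|p\|_*\le6\eta\,\Omega=O(\eta E_v).
\]
This is \eqref{eq:B}, and it determines $\kappa$.

Now let $v=u$. Since $\omega_u<5/8$, inequality \eqref{eq:S} gives $\gamma_u\ge-O(\eta)$. By \eqref{eq:M2}, $u$ is a gate. Writing $z=z(u)$, we get from \eqref{eq:M3} that
\begin{equation}\label{eq:star}
2\omega_z(t)-\tfrac12\ge\omega_u(t)-O(\theta^{3/2}).
\end{equation}
Suppose that $\omega_u(t)>\theta$. The node $z$ is inactive in this phase, so (A) gives $\omega_z(t')\ge\omega_z(t)-\theta^{3/2}$ for all times $t'\le t$ in the phase. By \eqref{eq:M3} and \eqref{eq:star},
\begin{equation}\label{eq:barrier}
\gamma_u(t')\ge\theta/4\quad\text{if such a time $t'$ is $u$-ready and }\omega_u(t')\le\theta/2+\eta .
\end{equation}
The gate $u$ was settled in the previous phase, so this phase began with $\omega_u\le2\theta^{3/2}$. Let $t_1<t$ be the last time with $\omega_u\le\theta/4$. The flip at time $t_1$ is in $B_u$, so $t_1$ is $u$-ready. Let $t_2\le t$ be the first $u$-ready time after $t_1$ with $\omega_u\ge\theta/2$.

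On $(t_1,t_2]$ we have $\theta/4<\omega_u\le\theta/2+\eta$. No block after $B_u$ has a flip between $t_1$ and $t_2$, because at such a time \eqref{eq:S} and \eqref{eq:barrier} would give $\theta^2/16\le O(\theta^3)$. So \eqref{eq:D} applies and gives $\theta^2/8\le O(\theta^3)$. This is false for small $\eta$, and therefore $\omega_u(t)\le\theta$.

Finally let $v>u$. By induction on $v$, it remains only to exclude $v=z(u)$. In that case \eqref{eq:B} gives $\omega_v\le\kappa\eta$, which contradicts \eqref{eq:star}.
\end{proof}

\section{Counters in Gaussian programs}\label{sec:4}

In this final section we prove Theorem~\ref{thm:main}. Fix $L$, and fix $\delta>0$ with $\alpha+\delta<1$ and $5\delta<2\alpha-1$. Implied constants may now depend on $L$ and $\delta$, and $n$ is large. Put
\[
\lambda=\log n,\qquad R=\lceil n^\delta\rceil,\qquad k_v=\lceil n^\delta w^{2\ell(v)/3}\rceil,\qquad E=\lambda^{1/3}n^{3\delta/2}.
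\]
Let $d$ be the largest integer with $n^\delta w^{2d/3}\le n^{2\alpha-1-4\delta}$. Writing $k_i=k_v$ for $i\in B_v$, we have
\[
|A|=O(n^{2\alpha-1-4\delta}),\qquad F_i=(1+o(1))\lambda^{1/3}\sqrt{k_i}.
\]
Define $M$ and $\varphi^*$ by $E\,\cU(m(x))=\frac12x^TMx+x^T\varphi^*$. The entry $M_{ij}$ depends only on the nodes of $i$ and $j$. It vanishes unless their levels differ by at most one, and it is $O(\lambda^{1/3}/\sqrt{k_i})$. So each row of $M$ has squared norm $O(\lambda^{2/3})$. Also $\|\varphi^*\|_\infty\le\sqrt n$.

\subsection{Two selection lemmas}
The first lemma is rejection sampling. It lets us prescribe the law of the coefficients of a variable by picking that variable from $R$ candidates. Building a biased submatrix one index at a time is a familiar idea; see for instance \cite{GL}.

\begin{lem}\label{lem:reject}
Let $\mu\in\RR^s$ satisfy $\|\mu\|_2^2\le\lambda^{3/4}$. Let $g$ be a standard Gaussian vector conditioned on a symmetric convex set of probability at least $\frac12$, and let $\rho$ be the density of $\mu+g$ with respect to the standard Gaussian measure. Given $R$ independent standard Gaussian vectors, accept each vector $Y$ independently with probability $\min(1,\rho(Y)/\sqrt R)$. If at least $R^{1/4}$ are accepted, output one of them uniformly at random, and otherwise fail. Then the output is within total variation distance $n^{-10}$ of $\mu+g$.
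\end{lem}

\begin{proof}
We have $\rho(\mu+g)\le2\exp(\mu^Tg+\|\mu\|_2^2/2)$. This exceeds $\sqrt R$ only if $\mu^Tg\ge\delta\lambda/4$, which has probability at most $2\exp(-\delta^2\lambda^{5/4}/32)$. The accepted vectors have density proportional to $\min(\rho,\sqrt R)$, so their law is within $n^{-11}$ of the law of $\mu+g$. Each vector is accepted with probability at least $1/(2\sqrt R)$. By Chernoff's bound, the procedure fails with probability at most $n^{-11}$.
\end{proof}

The second lemma uses the freedom that is left to solve many equations almost exactly. It is related to the balancing of Gaussian vectors \cite{TMR}, but we need it for an arbitrary spread family in the sense of \cite{FKNP}. Call a measure $\pi$ on the $k$-subsets of a set $\Pi$ \emph{spread} if its total mass lies in $[\frac12,1]$ and $\pi\{B: B\supseteq Y\}\le R^{-|Y|/4}$ for all $Y\subseteq\Pi$.

\begin{lem}\label{lem:filter}
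Let $\pi$ be spread, with $n^\delta\le k\le n$. Let $s\le k/\lambda^3$, and let $t_1,\dots,t_s\in[-\sqrt k,\sqrt k]$. Let $g_1,\dots,g_s$ be independent standard Gaussian vectors, either in $\RR^\Pi$ or in its hyperplane of vectors with coordinate sum zero. With probability at least $1-n^{-2}$, some $B$ in the support of $\pi$ satisfies $|g_i^T\mathbf 1_B-t_i|\le1$ for all $i$.
\end{lem}

\begin{proof}
We impose the conditions one at a time. Let $\mathcal Z$ be a fixed family with $\pi(\mathcal Z)\ge\frac12n^{-s}$, and write $g=g_i$ and $t=t_i$. It suffices to show that, with probability at least $1-2n^{-4}$, the sets with $|g^T\mathbf 1_B-t|\le1$ carry at least a $1/n$ fraction of the mass of $\mathcal Z$.

Draw $H=\lceil k^{2/3}\rceil$ independent sets $B^1,\dots,B^H$ from $\pi$ conditioned on $\mathcal Z$. Let $V_j$ be the span of $\mathbf 1_\Pi,\mathbf 1_{B^1},\dots,\mathbf 1_{B^{j-1}}$. We first bound the projection of $\mathbf 1_{B^j}$ onto $V_j$.

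A unit vector $e$ has at most $\lambda^2k$ coordinates of absolute value above $1/(\lambda\sqrt k)$. If $B$ contains fewer than $h=\lceil k/\lambda^2\rceil$ of them, then $|e^T\mathbf 1_B|\le2\sqrt k/\lambda$. The sets that contain at least $h$ of them have mass at most
\[
(3\lambda^2k/h)^hR^{-h/4}\le n^{-\delta h/5}.
\]
Take a union bound over a $\frac12$-net of the unit sphere of $V_j$. The projection has norm at most $4\sqrt k/\lambda$, except with probability $2\cdot5^Hn^{s-\delta h/5}\le n^{-7}$.

Fix sets for which this bound holds for every $j$. By Gram--Schmidt,
\[
g^T\mathbf 1_{B^j}=\mu_j+\sigma_jG_j,\qquad k/2\le\sigma_j^2\le k,
\]
where $\mu_j$ is a linear function of the projection of $g$ onto $V_j$, and $G_j$ is a standard Gaussian independent of that projection. The variance of $\mu_j$ is at most $16k/\lambda^2$, so all $|\mu_j|\le\sqrt k$ except with probability $n^{-6}$. When $|\mu_j|\le\sqrt k$, the conditional probability that $B^j$ satisfies the condition is at least a positive constant times $k^{-1/2}$. Hence the probability that none of the $H$ sets satisfies it is at most $n^{-4}$.

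If $g$ is such that the fraction is below $1/n$, then none of the sets satisfies the condition with probability at least $1-H/n\ge\frac12$. So such $g$ have probability at most $2n^{-4}$.
\end{proof}

\subsection{Choosing the blocks}
Split the first $n_0=R|A|$ indices into consecutive \emph{pools}, one of size $Rk_v$ for each node $v$, in the order of the nodes. We choose $B_v$ inside its pool, going through the nodes in reverse order, so that the small blocks are chosen first. On the chosen indices we put $N=J-M$.

When $B_v$ is being chosen, call a node $v'\ge v$ \emph{near} if $k_{v'}\ge k_v/\lambda^6$ and \emph{far} otherwise. There are $O(\log\lambda)$ near nodes, including $v$. The far blocks contain $O(k_v/\lambda^6)$ variables in total, and $M$ vanishes between them and $B_v$. Write $|p|$ for the size of the support of $p$.

We let $B_v$ be the lexicographically first $k_v$-subset of its pool with the following properties.
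\begin{enumerate}[label=(\alph*)]
\item The sum $|\sum_{j\in B_v}N_{ij}|$ is at most $\lambda^{0.3}\sqrt{k_i}$ for $i$ in a near block, and at most $1$ for $i$ in a far block.
\item For $j\in B_v$ we have $\sum_{v'>v}|\sum_{i\in B_{v'}}N_{ij}|\le\lambda^{0.3}\sqrt{k_v}$.
\item For $v'\ge v$, $p\in\{0,\pm1\}^{B_v}$ and $q\in\{0,\pm1\}^{B_{v'}}$,
\[
|p^TNq|\le\big(|p|\sqrt{k_v}+|q|\sqrt{k_{v'}}\big)\cdot\begin{cases}\log\lambda&\text{if $v'$ is near},\\ (\log\lambda)/\lambda&\text{if $v'$ is far}.\end{cases}
\]
\end{enumerate}
These properties involve only entries of $J$ among $B_v$ and the blocks already chosen.

\begin{prop}\label{prop:embed}
With probability tending to one, all blocks can be chosen. In that case \eqref{eq:Q1} and \eqref{eq:Q2} hold with $\eta=o(1)$, for every $\xi$ with $\|\xi\|_\infty\le2$.
\end{prop}

\begin{proof}
There are $O(\lambda)$ nodes, and each belongs to $O(\log\lambda)$ near pairs. By (a) and (b), the left side of \eqref{eq:Q1} is $O(\lambda^{0.3}\sqrt{k_i}\log\lambda)=o(F_i)$. Splitting $p$ and $q$ into blocks and using (c) gives \eqref{eq:Q2} with $\eta=O(\lambda^{-1/3}\log^2\lambda)$.

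It remains to show that each $B_v$ exists with probability $1-O(n^{-2})$. Put $k=k_v$. The entries of $J$ with an index in the pool of $v$ played no part in the earlier choices, so they are still independent standard Gaussians.

\smallskip\noindent\emph{Step 1: a law for the near entries.}
Think of $B_v$ as $k$ slots, filled in order. For a slot $j$, let $I_j$ consist of the earlier slots and the variables of the other near blocks. Let the vectors $g_j=(g_{ij})_{i\in I_j}$ be independent, each a standard Gaussian conditioned on
\begin{equation}\label{eq:cond}
\sum_{v'\text{ near}}\Big|\sum_{i\in I_j\cap B_{v'}}g_{ij}\Big|\le\kappa'\sqrt k .
\end{equation}
For a large constant $\kappa'$, this symmetric convex set has probability at least $\frac12$ by Markov's inequality. Anderson's inequality \cite{Anderson} says that translating a symmetric convex set cannot increase its Gaussian measure. It follows that the whole array $g$ satisfies $\mathbb E\exp\langle e,g\rangle\le\exp(\|e\|_2^2/2)$ for every array $e$.

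Put $\tau_i=k_i/\sqrt\lambda$ and define recursively, for $i\in I_j$,
\[
N_{ij}=g_{ij}-Z_{i,j-1}/\tau_i,\qquad Z_{ij}=Z_{i,j-1}+N_{ij},
\]
where $Z_{i,j-1}=0$ at the first slot $j$ with $i\in I_j$. This is a restoring drift of the kind used in \cite{ALS}. The partial sum $Z_{ij}=\sum_{j'\le j}(1-1/\tau_i)^{j-j'}g_{ij'}$ has coefficients of squared norm at most $\tau_i$, and different $i$ use disjoint entries of $g$. So with probability $1-O(n^{-3})$, for all $i$, all $j$ and all near $v'$,
\begin{equation}\label{eq:Z}
|Z_{ij}|=O(\lambda^{1/4}\sqrt{k_i}),\qquad \sum_{i\in I_j\cap B_{v'}}(Z_{i,j-1}/\tau_i)^2=O(\sqrt\lambda).
\end{equation}
By \eqref{eq:cond}, \eqref{eq:Z} and Cauchy--Schwarz, the left side of \eqref{eq:cond} with $N$ in place of $g$ is $O(\lambda^{1/4}\sqrt k)$. The diagonal entries $N_{jj}=-M_{jj}$ are $o(1)$. This proves the near part of (a), and it bounds the near part of the sum in (b) by $O(\lambda^{1/4}\sqrt k)$.

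The linear map from $g$ to the off-diagonal entries $(N_{ij})_{i\in I_j}$ has norm at most $2$, since for each $i$ it is a convolution with a sequence of $\ell^1$-norm at most $2$. For near $v'$, the number of pairs $(p,q)$ with a given value of $|p|$ is at most $\exp(O((k_{v'}+|p|)\log\lambda))$. A union bound gives, with probability $1-O(n^{-3})$,
\[
|p^TNq|=O\Big(\sqrt{|p||q|(k_{v'}+|p|)\log\lambda}\Big)=O\Big((|p|+|q|)\sqrt{k_{v'}\log\lambda}\Big)
\]
for all such pairs. This proves the near part of (c).

\smallskip\noindent\emph{Step 2: realizing this law.}
Split the pool into $k$ groups of $R$ candidates, one group for each slot. Fill slot $j$ by applying Lemma~\ref{lem:reject} to the entries of $J$ between its candidates and $I_j$, with
\[
\mu=(M_{ij}-Z_{i,j-1}/\tau_i)_{i\in I_j}.
\]
These entries have not been examined before. We declare failure if $\|\mu\|_2^2>\lambda^{3/4}$. Under \eqref{eq:Z} this does not happen, since then $\|\mu\|_2^2=O(\lambda^{2/3})$. Coupling slot by slot, we see that with probability $1-O(n^{-3})$ the procedure returns a set that satisfies the bounds of Step 1.

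Now condition on the entries of $J$ inside the pool, on those between the pool and the near blocks, and on the uniform random numbers used for acceptance. Only the choices among accepted candidates remain random. Let $\pi$ be the law of the output, restricted to the sets that satisfy the bounds of Step 1. Each choice is uniform among at least $R^{1/4}$ candidates. By Markov's inequality, $\pi$ has mass at least $\frac12$ with probability $1-O(n^{-3})$, and then it is spread.

\smallskip\noindent\emph{Step 3: the far entries.}
The entries between the pool and the far blocks are independent of $\pi$. Lemma~\ref{lem:filter} with all $t_i=0$ gives a set in the support of $\pi$ that satisfies the far part of (a).

The remaining conditions hold for all subsets of the pool at once, with probability $1-O(n^{-2})$. For every $j$ in the pool, the far part of the sum in (b) is $\sum_{v'\text{ far}}O(\sqrt{k_{v'}\lambda})\le\sqrt k$. For far $v'$, a union bound over $p$ and $q$ gives
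\[
|p^TJq|=O\big(\sqrt\lambda\,(|p|\sqrt{|q|}+|q|\sqrt{|p|})\big).
\]
Since $|q|\le k_{v'}\le k/\lambda^6$, we have
\[
|p|\sqrt{|q|}\le\lambda^{-3}|p|\sqrt k,\qquad |q|\sqrt{|p|}\le\lambda^{-3/2}\big(|p|\sqrt k\cdot|q|\sqrt{k_{v'}}\big)^{1/2}.
\]
This proves the far part of (c).
\end{proof}

\subsection{Choosing the starting point}
The blocks now interact with each other correctly. It remains to cancel the field that the other variables exert on them, and to keep the unused candidates from moving. We do both with variables of index above $n_0$. The search does not touch these until the first $n_0$ variables are stable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $x^0$ and $c$. Changing the signs of variables preserves the law of $C$, so we may assume $x^0=(1,\dots,1)$. Put
\[
s_1=\lceil\lambda\sqrt{n_0n}\,\rceil,\qquad s_2=\lceil\lambda^2Rs_1\rceil=O(\lambda^3n^{\alpha-\delta/2}).
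\]
Split the indices above $n_0$ into sets $\Pi_1,\Pi_2,\Pi_3$ with $|\Pi_1|=Rs_1$ and $|\Pi_2|=Rs_2$. Then $|\Pi_3|\ge n/2$. We will choose $D_1\subseteq\Pi_1$ of size $s_1$ and $D_2\subseteq\Pi_2$ of size $s_2$. The starting point $x$ equals $-1$ on $A\cup D_1\cup D_2$ and $+1$ elsewhere, so it differs from $x^0$ in at most $n^\alpha$ coordinates.

Extend $\varphi^*$ by $\varphi_i^*=\sqrt n$ for $i\in[n_0]\setminus A$. Our first aim is
\begin{equation}\label{eq:target}
\Big|-c_i+\sum_{j\notin A}J_{ij}x_j-\varphi_i^*\Big|\le2\qquad\text{for all } i\le n_0 .
\end{equation}
The estimates below hold with probability tending to one.

For $i\le n_0$ let $\psi_i=-c_i+\sum_{j\notin A\cup\Pi_1}J_{ij}-\varphi^*_i$. The row sums of $J$ over the complement of $\Pi_1$ are $O(\sqrt{n\lambda})$, and $\|J\mathbf 1_A\|_2=O(\sqrt{n|A|})$ because $\|J\|=O(\sqrt n)$. Hence $\|\psi\|_2=O(\sqrt{n_0n\lambda})$, and $\mu=\psi/(2s_1)$ has norm at most $1$.

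Split $\Pi_1$ into $s_1$ groups of size $R$. By Lemma~\ref{lem:reject}, with no conditioning, we can select from each group an index $j$ whose column $(J_{ij})_{i\le n_0}$ has the law $\mathcal N(\mu,I)$ up to an error $n^{-10}$. Let $D_1$ be the set of selected indices. The remaining error is
\[
\psi_i'=\psi_i+\sum_{j\in\Pi_1}J_{ij}-2\sum_{j\in D_1}J_{ij}=O(\sqrt{Rs_1\lambda})=o(\sqrt{s_2}).
\]

So far the entries between $[n_0]$ and $\Pi_2$ have been used only through the row sums $\sigma_i=\sum_{j\in\Pi_2}J_{ij}=O(\sqrt{Rs_2\lambda})$. The centered rows are independent of these sums. Apply Lemma~\ref{lem:filter} to the centered rows, with the uniform measure on $s_2$-subsets of $\Pi_2$ and with $t_i=\psi_i'/2-\sigma_i/R$. It gives a set $D_2$ with $|\psi_i'-2\sum_{j\in D_2}J_{ij}|\le2$ for all $i\le n_0$. This is \eqref{eq:target}.

Freeze the variables outside $A$. By \eqref{eq:target} and Proposition~\ref{prop:embed}, the restriction of $-f/2$ to $A$ is, up to a constant, a block counter with noise $o(1)$. By Proposition~\ref{prop:sim}, the restricted search makes at least $L^d$ flips.

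We claim that every $j\in[n_0]\setminus A$ stays stable during the first $n^2$ flips of the restricted search. Fix $j\le n_0$, and repeat the whole construction with $j$ barred from the blocks. The blocks are chosen lexicographically, so this changes nothing on the event $j\notin A$. In the modified construction, the blocks do not depend on row $j$ of $J$. The vectors
\[
Y=(J_{ij})_{i\in A},\qquad Y'=\Big(\sum_{l\in\Pi_3}J_{il}\Big)_{i\in A}
\]
affect the restricted search only through $Y+Y'$. Condition on $Y+Y'$ and on the rest of the randomness. Then the restricted search is determined, and $Y$ is Gaussian with covariance at most $I$ and mean $(Y+Y')/(1+|\Pi_3|)$. With probability $1-O(n^{-2})$, the entries of this mean are $O(\sqrt{\lambda/n})$. So with probability $1-O(n^{-2})$, each of the first $n^2$ states $x_A$ satisfies
\[
|Y^Tx_A|=O(\sqrt{|A|\lambda})=o(\sqrt n).
\]
By \eqref{eq:target}, the field of $j$ is then positive, while $x_j=1$. A union bound over $j$ proves the claim.

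Since $L^d\le n^2$, the least-index search on all $n$ variables agrees with the restricted search for at least $L^d$ flips. By the choice of $d$,
\[
\frac{\log L^d}{\log n}=\frac32\,(2\alpha-1-5\delta)\,\frac{\log L}{\log(2L+1)}-o(1).
\]
This exceeds $3\alpha-\frac32-\varepsilon$ when $L$ is large and $\delta$ is small.
\end{proof}

\begin{rem}
With high probability, the values of $f$ on $\pmOne^n$ lie in an interval of length $O(n^{3/2})$. So the exponent in Corollary~\ref{cor:main} is the largest possible for runs whose average improvement per flip is at least $n^{-o(1)}$. We do not know whether longer runs with smaller improvements exist. We also note that Lemma~\ref{lem:filter} is an existence statement, so the proof gives no efficient way to find the starting point.
\end{rem}

We conclude with the case that our method does not reach, a starting point that is independent of the objective. In \cite[Table 1]{LR} the mean number of flips per variable rises steadily from $0.62$ at $n=10$ to $1.05$ at $n=100$. This suggests the following.

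\begin{conj}
For a Gaussian objective and a fixed $x^0$, there is a constant $\varepsilon>0$ such that $T(x^0)\ge n^{1+\varepsilon}$ with probability tending to one.
\end{conj}

\end{document}
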